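# Copula-based Wasserstein dependence: asymptotic normality up to the optimal dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Keyser and Gijbels proved asymptotic normality of the plug-in estimator of Bures–Wasserstein dependence between $k$ random vectors with a Gaussian copula. In their theorem the total dimension $q$ is fixed and each vector has a correlation matrix with simple eigenvalues. We let $q$ grow with the sample size $n$ and allow repeated eigenvalues. Suppose that the correlation matrix is well conditioned and lies at squared Frobenius distance of order $q$ from independence. Then the plug-in estimator keeps its limit for $q=o(n^{1/3})$, and in general no further. We construct rank-based estimators with the same limit and the same variance for all $q=o(n)$, and prove that no estimator can go beyond this range. These results assume a smooth matching of the spectra of the vectors. For a growing number of vectors of bounded size, we reach $q=o(n)$ with no condition on multiplicities or gaps.

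*Keywords:* Bias correction, Gaussian copula, High dimension, Normal scores rank correlation, Wasserstein dependence

## 1. Introduction

Optimal transport offers a natural way to say how far several random vectors are from being independent. Mordant and Segers [12] built two such coefficients, $\mathcal D_1$ and $\mathcal D_2$, for a pair of vectors, with closed forms and a limit theory under a Gaussian copula. De Keyser and Gijbels [6] extended this to $k$ vectors. Their main result, Theorem 1 of [6], gives an explicit $\zeta_r$ such that the normal scores plug-in estimator satisfies

$$\sqrt n\,(\widehat{\mathcal D}-\mathcal D_r)/\zeta_r\xrightarrow{d}\mathcal N(0,1).\tag{1}$$

It assumes a fixed total dimension $q$, dependent vectors, and simple eigenvalues within each vector. The simulations in [6] show a marked bias already at $q=15$, and the penalized estimators proposed there come without a limit law. We know of no limit theorem for these coefficients in growing dimension.

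Our aim is to determine how far in $q$ the statement (1) can be taken. Let $\delta$ be the Frobenius norm of the correlations between different vectors; it is at most of order $\sqrt q$. For well-conditioned correlation matrices we prove the following.

- The plug-in estimator satisfies (1) if $\sqrt n\,\delta/q^2\to\infty$, under a spectral condition that permits ties. For scalar components this growth condition is also necessary (Theorem 1).
- A bias-corrected rank-based estimator satisfies (1) if $\sqrt n\,\delta/q\to\infty$, under an analytic version of the spectral condition (Theorem 2). When $\delta^2\asymp q$, this is $q=o(n)$, with no logarithmic loss.
- For a growing number of vectors of bounded size and $\delta^2\asymp q$, the spectral condition can be dropped (Theorem 3).
- The growth condition of Theorem 2 cannot be relaxed for any estimator (Theorem 4).

Several neighbouring problems have been studied in high dimension. Tiomoko and Couillet [15] estimate the Bures–Wasserstein distance consistently from two independent samples. Koltchinskii [10] estimates smooth trace functionals efficiently from Gaussian data of dimension up to $n^\alpha$, $\alpha<1$. Here only ranks are available, and the coefficients are neither trace functionals nor everywhere differentiable. For the normal scores matrix, the classical expansion of Klaassen and Wellner [9] has been complemented by entrywise bounds of Zhao [16] and by an operator norm approximation of Karamikabir and Arashi [8]. We borrow the column decomposition of [16] and a fourth-moment idea of [8], but neither result is fine enough for (1) when $q$ is close to $n$.

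Our bias correction is a Taylor expansion on split samples, a known device [11, 13]. Three further ingredients lead to the range $q=o(n)$. The first is a variance bound for linear forms in the normal scores matrix that remains useful when the dimension exceeds the sample size. The second is a sharp bound on the higher-order Taylor terms. The third is a dual treatment of the normalizing constant of the coefficient.

Section 2 recalls the coefficients and introduces the spectral conditions. Section 3 contains the estimators, the limit theorems and the lower bound, and Section 4 discusses their scope. The proofs are in the appendices.

## 2. Bures–Wasserstein dependence in growing dimension

### 2.1. The coefficients and their size

Let $\mathbf X=(\mathbf X_1,\dots,\mathbf X_k)$, $k\ge2$, have continuous margins and a Gaussian copula with correlation matrix $R$. The vectors have sizes $d_1\le\dots\le d_k$, with sum $q$. All of these may depend on $n$. Throughout, $r\in\{1,2\}$ and $L\ge2$ are fixed, and $R$ belongs to the set $\mathcal R_L$ of correlation matrices with spectrum in $[1/L,L]$.

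We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\mathbb S^q$ for the symmetric matrices with the Frobenius inner product. The diagonal part of $A$ is $D_A$, and its block diagonal part is $A_0$, with blocks $A_{ii}$. Constants $C$, and those implied by $\lesssim$ and $\asymp$, depend only on the constants in the assumptions. We assume $R\ne R_0$ and put

$$\delta=\|R-R_0\|_F\le\sqrt{Lq}.$$

Let $\lambda_{1i}\ge\dots\ge\lambda_{d_ii}$ be the eigenvalues of $R_{ii}$, with orthonormal eigenvectors $u_{ji}$. For $j\le d_k$, set $I_j=\{i:d_i\ge j\}$ and $\boldsymbol\lambda_j=(\lambda_{ji})_{i\in I_j}$. For a positive vector $x$ of any length, let $c(x)=(\sum_ix_i^r)^{1/2}$. Define

$$\mathsf V(R)=\operatorname{tr}R_0^{r/2},\qquad \mathsf N(R)=\mathsf V(R)-\operatorname{tr}\{(R_0^{r-1}R)^{1/2}\},\qquad \mathsf T(R)=\sum_{j=1}^{d_k}c(\boldsymbol\lambda_j),\qquad \mathsf C=\mathsf V-\mathsf T .$$

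By Propositions 2 and 3 of [6], the coefficient is $\mathcal D_r=\mathsf N/\mathsf C\in[0,1]$. An omitted argument is always $R$.

Put $a_{ji}=\partial_ic(\boldsymbol\lambda_j)$, and let $\Upsilon$ be block diagonal with blocks $\sum_ja_{ji}u_{ji}u_{ji}^{\mathsf T}$. Define

$$\dot{\mathsf C}=\nabla\mathsf V-\Upsilon,\qquad \Gamma=\nabla\mathsf N-\mathcal D_r\dot{\mathsf C},\qquad \zeta_r^2=2\,\mathsf C^{-2}\operatorname{tr}\big[\{R(\Gamma-D_{\Gamma R})\}^2\big].$$

For simple eigenvalues, $\Gamma/\mathsf C$ is the matrix $\mathbf M_r$ of [6], so $\zeta_r^2$ is the variance found there. With ties, any choice of eigenvectors may be used.

**Lemma 1.** *We have $\mathsf N\asymp\delta^2$, $\mathsf C\asymp q-d_k$, $\|\dot{\mathsf C}\|_F^2\lesssim\mathsf C$, $\|\nabla\mathsf N\|_F\lesssim\delta$, and $\mathsf C\zeta_r\asymp\|\Gamma\|_F\asymp\delta$.*

Thus, when $\delta^2\asymp q$, the error in (1) has order $(nq)^{-1/2}$, and any bias must be made smaller than that.

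### 2.2. Conditions on the spectra

A block of size $d$ always has an eigenvalue gap $O(1/d)$, so gap conditions are unsuitable for large vectors. We ask instead that the spectra of the blocks be smoothly matched.

Fix $K\ge8L$. Let $\mathcal F_K$ be the set of functions that are holomorphic and bounded by $K$ on $\{z:\operatorname{dist}(z,[1/L,L])<4/K\}$ and real on the real axis. For $f=(f_1,\dots,f_k)\in\mathcal F_K^k$, put

$$\Psi_j^f(x)=c(x)-\sum_{i\in I_j}f_i(x_i).$$

**Definition 1.** The matrix $R$ satisfies

- **(A)** if $|a_{ji}-a_{li}|\le K|\lambda_{ji}-\lambda_{li}|$ for all $i$ and all $j,l\le d_i$;
- **(B)** if there is $f\in\mathcal F_K^k$ such that, for every $j$, the point $\boldsymbol\lambda_j$ minimizes $\Psi_j^f$ on $\{x:|x-\boldsymbol\lambda_j|_\infty\le1/K\}$.

The quantity $\mathsf T$ is the cost of the monotone transport between the spectra of the blocks, and (B) asks for analytic local Kantorovich potentials; compare [5]. It forces $a_{ji}=f_i'(\lambda_{ji})$, and so implies (A) with another constant.

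**Proposition 1.** *Condition (B) holds, with $K$ independent of $n$, in each of the following cases.*

*(a) The sizes $d_i$ are bounded, and the eigenvalues within each block are separated by a fixed positive constant.*

*(b) The sizes $d_i$ are equal, and $\lambda_{ji}=\tau_i(t_j)$ for some $t_j>0$, where the $\tau_i$ belong to a fixed finite set of increasing real-analytic diffeomorphisms of $(0,\infty)$.*

Case (a) contains the setting of Theorem 1 of [6]. Case (b) contains any number of blocks with a common spectrum, of any size and with any multiplicities.

## 3. Statistical inference

We observe $n$ independent copies of $\mathbf X$. The normal scores matrix $\widehat R_n$ is the correlation matrix of the scores $\Phi^{-1}\{\text{rank}/(n+1)\}$. An estimator is set to zero when its formula is undefined. Under our assumptions this has probability tending to zero.

### 3.1. The plug-in estimator

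**Theorem 1.** *(a) If (A) holds and $\sqrt n\,\delta/q^2\to\infty$, then $\mathcal D_r(\widehat R_n)$ satisfies (1).*

*(b) If all $d_i=1$, $q\to\infty$ and $q=o(n)$, then $\mathcal D_r(\widehat R_n)$ satisfies (1) if and only if $\sqrt n\,\delta/q^2\to\infty$.*

For fixed $R$ with simple block eigenvalues, part (a) is the theorem of [6]. For $\delta^2\asymp q$, the growth condition reads $q=o(n^{1/3})$.

### 3.2. A bias-corrected estimator

Let $\beta_\nu(\varrho)$ be the expected normal scores correlation of $\nu$ observations from a bivariate Gaussian copula with parameter $\varrho$. This known function is an increasing bijection of $[-1,1]$ (Lemma 4). For a function $\psi$, let $\psi[A]$ be the matrix with unit diagonal and off-diagonal entries $\psi(A_{ab})$.

Put $m=\lceil\ln n\rceil$ and $\nu=\lfloor n/(2m)\rfloor$. Split the first $2m\nu$ observations into two halves, each made of $m$ groups of size $\nu$. Let $Y_1,\dots,Y_m$ be the normal scores matrices of the groups in one half, with ranks taken within each group. Let the pilot $P$ be the normal scores matrix of the whole other half.

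For a smooth functional $F$, set $G(A)=F(\beta_\nu^{-1}[A])$, so that $G(\mathbb EY_t)=F(R)$ exactly. With $G^{(l)}$ the $l$th derivative, viewed as an $l$-linear form, compute

$$\sum_{J\subset\{1,\dots,m\}}\frac{(m-|J|)!}{m!}\;G^{(|J|)}(P)\big[Y_t-P:t\in J\big].\tag{2}$$

The sum has $2^m\le2n$ terms. Let $\mathcal U[F]$ be the average of (2) and its counterpart with the halves exchanged.

We apply $\mathcal U$ directly to $\mathsf N$ and $\mathsf V$. Since $\mathsf T$ is not smooth, we estimate it through a dual problem over smooth potentials, in the spirit of [7]. Let $\mathcal B_j$ be the closed sup-norm ball of radius $1/(2K)$ around the vector $\boldsymbol\lambda_j$ computed from $\widehat R_n$. Define

$$\widetilde{\mathsf T}=\sup_{f\in\mathcal F_K^k}\Big\{\sum_{i=1}^k\mathcal U\big[A\mapsto\operatorname{tr}f_i(A_{ii})\big]+\sum_{j=1}^{d_k}\min_{\mathcal B_j}\Psi_j^f\Big\},\qquad \widetilde{\mathcal D}_r=\frac{\mathcal U[\mathsf N]}{\mathcal U[\mathsf V]-\widetilde{\mathsf T}}.\tag{3}$$

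Our main result is the following.

**Theorem 2.** *If (B) holds and $\sqrt n\,\delta/q\to\infty$, then*

$$\sqrt n\,(\widetilde{\mathcal D}_r-\mathcal D_r)/\zeta_r\xrightarrow{d}\mathcal N(0,1).$$

*In particular, if $\delta^2\asymp q$, this holds for all $q=o(n)$.*

### 3.3. Many vectors of bounded size

For many small vectors, it is enough to estimate each eigenvalue with bias $o(n^{-1/2})$. A deconvolution kernel [14] achieves this even at ties.

For each block size $d$, fix a smooth even real function $\chi$ on $\mathbb S^d$, supported in the unit ball, with $\chi(0)=1$. Put $h=(\ln q)^{-1/4}$, and let $\mathcal K$ be the function on $\mathbb S^d$ with Fourier transform $\chi(h\omega)\exp(\|\omega\|_F^2/2)$. For a $d\times d$ correlation matrix $A$ and $y\in\mathbb S^d$, let

$$\mathcal L_Ay=H-\tfrac12(D_HA+AD_H),\qquad\text{where } H=\sqrt2\,A^{1/2}yA^{1/2}.$$

For $A\in\mathbb S^d$, let $\phi_j(A)$ be the $r$th power of the $j$th largest eigenvalue of $A$ after truncation to $[0,d]$. With $\widehat R_{ii}$ the blocks of $\widehat R_n$, define

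$$\check\phi_{ji}=\int\phi_j\big(\widehat R_{ii}+n^{-1/2}\mathcal L_{\widehat R_{ii}}y\big)\mathcal K(y)\,dy,\qquad \check{\mathsf T}=\sum_j\Big(\sum_{i\in I_j}\check\phi_{ji}\Big)_+^{1/2}.$$

Let $\check{\mathcal D}_r$ be the ratio in (3) with $\check{\mathsf T}$ in place of $\widetilde{\mathsf T}$. It involves neither $K$ nor $L$.

**Theorem 3.** *Suppose that $d_k$ is bounded, $q\to\infty$, $q=o(n)$ and $\liminf\mathcal D_r>0$. Then $\check{\mathcal D}_r$ satisfies (1).*

### 3.4. Studentization and optimality

The plug-in standard deviation used in [6] needs no correction, so all three theorems yield confidence intervals.

**Proposition 2.** *Under the assumptions of Theorem 1(a), 2 or 3, $\zeta_r(\widehat R_n)/\zeta_r\xrightarrow{p}1$.*

The next result shows that the dimension range is optimal.

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. Let $q\to\infty$ and $d_k\le q/2$. Then no estimator satisfies (1) for every sequence $R\in\mathcal R_2$ with*

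$$R_0=I\qquad\text{and}\qquad\delta\ge c_0\min(q/\sqrt n,\sqrt q).$$

*This remains true if the margins are known, and along any subsequence of sample sizes.*

For equal block sizes these matrices satisfy (B). Hence the condition $\sqrt n\,\delta/q\to\infty$ in Theorem 2 cannot be replaced by $\liminf\sqrt n\,\delta/q>0$. Moreover, if $q/n$ stays away from zero along a subsequence, these matrices have $\delta^2\asymp q$ along it, so $\mathcal D_r\asymp1$ by Lemma 1. Together with Theorem 3, this gives an exact threshold.

**Corollary 1.** *Let the block sizes be bounded and $q\to\infty$. There is an estimator satisfying (1) for every sequence $R\in\mathcal R_L$ with $\liminf\mathcal D_r>0$ if and only if $q=o(n)$.*

**Example 1.** Section 5.2 of [6] takes $R_{ab}=2^{-|a-b|}$, which lies in $\mathcal R_3$, in two designs. In both, the diagonal blocks coincide, so (B) holds. Our results give the following.

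| Design | $\delta^2$ | $\mathcal D_r$ | Range of Theorem 1 | Range of Theorem 2 |
|---|---|---|---|---|
| $q/2$ vectors of size $2$ | $\asymp q$ | $\asymp1$ | $q=o(n^{1/3})$ | $q=o(n)$ |
| $2$ vectors of size $q/2$ | $\asymp1$ | $\asymp1/q$ | $q=o(n^{1/4})$ | $q=o(n^{1/2})$ |

The simulations in [6] suggested that $\mathcal D_r\to0$ in both designs. By Lemma 1, this is true only in the second.

## 4. Discussion

The variance formula of [6] remains valid far beyond fixed dimension. What fails first is the centring of the plug-in estimator, and this can be repaired from ranks alone up to the point where no estimator can succeed.

All our results assume a spectrum bounded away from zero and infinity. For large vectors we also assume (B), and the estimator (3) uses the constants $K$ and $L$. We do not claim that (B) is the weakest possible condition. Theorem 4 shows that the regime $\delta\lesssim q/\sqrt n$ needs a different limit theorem, which we do not provide. We have not studied finite-sample performance or the numerical solution of (3).

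## Appendix A. Proofs of the results of Section 2

### A.1. Smoothness of the functionals

On $[1/(2L),2L]^I$, uniformly in the finite set $I$,

$$0\le\partial_ic\lesssim1,\qquad\|\nabla^2c\|\lesssim1.\tag{4}$$

Indeed, $c^2\gtrsim|I|$ and $\partial_ic=rx_i^{r-1}/(2c)$. The Hessian is $-\mathbf 1\mathbf 1^{\mathsf T}/(4c^3)$ for $r=1$, and $(I-xx^{\mathsf T}/c^2)/c$ for $r=2$.

Call $F$ *regular at $R$* if it is holomorphic on the complex symmetric matrices $A$ with $\|A-R\|<\rho$ and satisfies $\|\nabla F(A)\|\le M$ there. Here $F'(A)[H]=\operatorname{tr}\{\nabla F(A)H\}$, and $\rho,M$ are constants independent of $n$.

**Lemma 2.** *The functionals $F=\mathsf V$ and $F=\mathsf N$ are regular at every $R\in\mathcal R_L$, with $\rho\le1/L$ and $M$ depending only on $L$. For real $A$ with $\|A-R\|\le\rho/2$,*

$$\|\nabla F(A)-\nabla F(R)\|_F\lesssim\|A-R\|_F,\qquad |F(A)-F(R)-\operatorname{tr}\{\nabla F(R)(A-R)\}|\lesssim\|A-R\|_F^2.\tag{5}$$

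*Under (A), the bounds (5) also hold for $F=\mathsf T$, with $\Upsilon$ in place of $\nabla F$.*

*Proof.* For regularity it suffices to treat $F=\operatorname{tr}\Theta^{1/2}$ with $\Theta(A)\in\{A,A_0,A_0A\}$. The matrix $\Theta(R)$ is conjugate, through $I$ or $R_0^{1/2}$, to a symmetric matrix with spectrum in $[L^{-2},L^2]$. Its resolvent is therefore bounded on a fixed contour around this interval in the right half-plane, and this persists for $\|A-R\|<\rho$ if $\rho$ is small. Cauchy's formula defines bounded holomorphic maps $\Theta^{\pm1/2}$, and $dF=\frac12\operatorname{tr}(\Theta^{-1/2}d\Theta)$. The map $A\mapsto A_0$ is self-adjoint and contracts the operator norm, so $\nabla F$ is bounded.

At a real $A$ with $\|A-R\|\le\rho/2$, Cauchy's estimate bounds the Hessian by $2M/\rho$ as an operator on $(\mathbb S^q,\|\cdot\|)$. Its eigenvalues obey the same bound. The Hessian is self-adjoint on $(\mathbb S^q,\|\cdot\|_F)$, so its norm on that space is also at most $2M/\rho$. This gives (5).

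Now assume (A). Choose $K$-Lipschitz functions $g_i$ on $\mathbb R$ with $g_i(\lambda_{ji})=a_{ji}$, and primitives $G_i$. Then $\Upsilon_{ii}=g_i(R_{ii})$. Let $\lambda'_{ji}$ be the block eigenvalues of $A$, and put $s=\|A-R\|_F$. By the Hoffman–Wielandt inequality, $\sum(\lambda'_{ji}-\lambda_{ji})^2\le s^2$. Each of the following equalities holds up to $O(s^2)$:

$$\mathsf T(A)-\mathsf T(R)=\sum_{j,i}a_{ji}(\lambda'_{ji}-\lambda_{ji})=\sum_i\{\operatorname{tr}G_i(A_{ii})-\operatorname{tr}G_i(R_{ii})\}=\operatorname{tr}\{\Upsilon(A-R)\}.$$

The first uses (4), and the second is scalar Taylor expansion. The third holds because the gradient of $\operatorname{tr}G_i$ is the matrix function $g_i$, which is $K$-Lipschitz in Frobenius norm. Finally, (4) gives $\sum_i\|\Upsilon(A)_{ii}-g_i(A_{ii})\|_F^2\lesssim s^2$, and hence $\|\Upsilon(A)-\Upsilon\|_F\lesssim s$. ∎

### A.2. Proof of Lemma 1

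If $X$ is positive definite with eigenvalues $\mu_a$, then, in an eigenbasis of $X$,

$$-\frac{d^2}{dt^2}\operatorname{tr}(X+tH)^{1/2}\Big|_{t=0}=\frac12\sum_{a,b}\frac{H_{ab}^2}{\sqrt{\mu_a\mu_b}\,(\sqrt{\mu_a}+\sqrt{\mu_b})}.\tag{6}$$

Let $H=R_0^{(r-1)/2}(R-R_0)R_0^{(r-1)/2}$ and

$$g(t)=\mathsf N\{R_0+t(R-R_0)\}=\operatorname{tr}R_0^{r/2}-\operatorname{tr}(R_0^r+tH)^{1/2}.$$

Since $H_0=0$, we have $g(0)=g'(0)=0$. By (6), $g''\asymp\delta^2$ on $[0,1]$. Hence $\mathsf N=g(1)\asymp\delta^2$ and $g'(1)\asymp\delta^2$.

The same argument shows that $\mathsf N\ge0$ on all positive definite matrices, so $\nabla\mathsf N(R_0)=0$. The segment from $R_0$ to $R$ lies in $\mathcal R_L$, and (5) along it gives $\|\nabla\mathsf N\|_F\lesssim\delta$.

With $y_i=\lambda_{ji}^{r/2}$, the index $j$ contributes to $\mathsf C$ the amount

$$\sum_iy_i-\Big(\sum_iy_i^2\Big)^{1/2}=\frac{\sum_{i\ne l}y_iy_l}{\sum_iy_i+(\sum_iy_i^2)^{1/2}}\asymp|I_j|-1 .$$

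Thus $\mathsf C\asymp q-d_k$. The eigenvalues $\frac r2\lambda_{ji}^{r/2-1}-a_{ji}$ of $\dot{\mathsf C}$ are bounded, and they vanish when $|I_j|=1$. So $\|\dot{\mathsf C}\|_F^2\lesssim\mathsf C$. As $\mathsf N\le\mathsf C$, it follows that $\mathcal D_r\|\dot{\mathsf C}\|_F\lesssim\delta$ and

$$\mathsf C\zeta_r\asymp\|\Gamma-D_{\Gamma R}\|_F\lesssim\|\Gamma\|_F\lesssim\delta.$$

Conversely, $\dot{\mathsf C}$ and $D_{\Gamma R}$ are block diagonal, so $\operatorname{tr}\{(\Gamma-D_{\Gamma R})(R-R_0)\}=g'(1)\gtrsim\delta^2$. The Cauchy–Schwarz inequality gives $\|\Gamma-D_{\Gamma R}\|_F\gtrsim\delta$. ∎

### A.3. Proof of Proposition 1

(a) Let $\Lambda$ bound the Hessian in (4). Hermite interpolation gives polynomials $f_i$, of bounded degree and with bounded coefficients, such that $f_i'(\lambda_{ji})=a_{ji}$ and $f_i''(\lambda_{ji})=-\Lambda-1$ for all $j$. For large $K$, we have $f_i\in\mathcal F_K$, and $f_i''\le-\Lambda$ within $1/K$ of each $\lambda_{ji}$. Then $\Psi_j^f$ is convex on the box in (B) and stationary at its centre.

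(b) Write $\boldsymbol\tau=(\tau_1,\dots,\tau_k)$. Define $f_i$ by $f_i(1)=0$ and $f_i'(\tau_i(t))=\partial_ic(\boldsymbol\tau(t))$, that is,

$$f_i'(x)=\tfrac r2\,x^{r-1}\Big\{\sum_l\tau_l(\tau_i^{-1}(x))^r\Big\}^{-1/2}.$$

On a fixed complex neighbourhood of $[1/L,L]$, each summand is holomorphic with real part bounded below by a positive constant. So $f_i\in\mathcal F_K$ for some $K$ independent of $k$.

The function $\Psi=\Psi_j^f$ is constant along $\boldsymbol\tau$. Given $x$, let $s_i=\tau_i^{-1}(x_i)$ and $x_i(t)=\tau_i(\min(t,s_i))$ for $\min_is_i\le t\le\max_is_i$. This path leads from the curve $\boldsymbol\tau$ to $x$, and

$$\frac d{dt}\Psi(x(t))=\sum_{i:s_i>t}\tfrac r2\,\tau_i'(t)\tau_i(t)^{r-1}\Big\{\frac1{c(x(t))}-\frac1{c(\boldsymbol\tau(t))}\Big\}\ge0 .$$

Hence every point of the curve minimizes $\Psi$. ∎

## Appendix B. Additional lemmas

Consider a sample of size $\nu\ge3$, and put $\varepsilon_\nu=\ln\nu/\nu$. Let $Z$ be the $\nu\times q$ matrix of latent Gaussian observations divided by $\sqrt\nu$, with columns $z_a$. Put

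$$S=Z^{\mathsf T}Z,\qquad\Xi_\nu=S-R-\tfrac12(D_{S-R}R+RD_{S-R}).$$

For $A\in\mathbb S^q$, we have $\operatorname{tr}(A\Xi_\nu)=\operatorname{tr}\{(A-D_{AR})(S-R)\}$. This variable is centred, and

$$\operatorname{Var}\operatorname{tr}(A\Xi_\nu)=2\nu^{-1}\operatorname{tr}\big[\{R(A-D_{AR})\}^2\big]\lesssim\|A\|_F^2/\nu.\tag{7}$$

The first lemma is the known spectral gap of the Gaussian Gibbs sampler; see [1]. We include a proof.

**Lemma 3.** *Every square-integrable function $f$ of $Z$ satisfies*

$$\operatorname{Var}f\le L^2\sum_a\mathbb E\operatorname{Var}(f\mid z_b,\ b\ne a).$$

*Proof.* In the Gaussian Hilbert space spanned by the entries of $Z$, let $\Pi_a$ project onto the orthogonal complement of the columns other than $a$. Its range is spanned by the entries of column $a$ of $ZR^{-1}$. So $\sum_a\Pi_a$ has the same eigenvalues as the correlation matrix of $R^{-1}$, and these are at least $L^{-2}$.

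On the $l$th Wiener chaos, $l\ge1$, conditioning on the columns other than $a$ acts as $(I-\Pi_a)^{\otimes l}$. Now sum the inequality $I-(I-\Pi_a)^{\otimes l}\succeq\Pi_a\otimes I^{\otimes(l-1)}$ over $a$. ∎

**Lemma 4.** *(a) $\beta_\nu(z)=\sum_{l\text{ odd}}b_lz^l$, where $b_l\ge0$, $\sum b_l=1$ and $1-b_1\lesssim\varepsilon_\nu$.*

*(b) For every $q$ and every $A\in\mathbb S^q$,*

$$\operatorname{Var}\operatorname{tr}\{A(\widehat R_\nu-\Xi_\nu)\}\lesssim\|A\|_F^2\,\ln^2(q\nu)/\nu^2 .$$

*(c) If $q=o(\nu)$, then $\|\widehat R_\nu-R\|\xrightarrow{p}0$.*

*Proof.* Let $\hat z_a$ be the vector of normal scores of $z_a$, scaled to unit length. Then $(\widehat R_\nu)_{ab}=\langle\hat z_a,\hat z_b\rangle$. Following [16], put $e_a=\hat z_a-z_a=e(z_a)$, and let $E$ be the matrix with columns $e_a$. The function $e$ is odd.

By Corollary 6.14 of [2], the empirical law of $\nu$ standard normal variables has expected squared $2$-Wasserstein distance $O(\ln\ln\nu/\nu)$ from $\mathcal N(0,1)$. For the uniform law on the scores $\Phi^{-1}\{\ell/(\nu+1)\}$, the squared distance is $O(1/\nu)$. Indeed, $(\Phi^{-1})'(t)\lesssim1/\{t(1-t)\}$, so the $\ell$th quantile cell contributes $O\{\nu^{-1}\min(\ell,\nu+1-\ell)^{-2}\}$. Rescaling the scores to unit variance moves their law by at most this second distance. Hence $\mathbb E|e_a|^2\lesssim\varepsilon_\nu$.

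Moreover, $|e_a|$ is the distance from $z_a$ to the set of permutations of a fixed vector, so it is $1$-Lipschitz in $z_a$. Gaussian concentration gives

$$(\mathbb E|e_a|^8)^{1/4}\lesssim\varepsilon_\nu,\qquad\mathbb P\{|e_a|^2>C\ln(q\nu)/\nu\}\le(q\nu)^{-4}.\tag{8}$$

We also use Mehler's formula: a vector-valued function $g$ with chaos components $g^{(l)}$ satisfies $\mathbb E\langle g(z_a),g(z_b)\rangle=\sum_lR_{ab}^l\,\mathbb E|g^{(l)}|^2$.

(a) Apply this formula to the odd, unit-length function $z_a\mapsto\hat z_a$. Its squared distance from the first chaos is $1-b_1$, which is at most $\mathbb E|e_a|^2$.

(b) We may assume that $A$ has zero diagonal. Write $A_a$ for its columns and $y_a=EA_a$; note that $y_a$ does not involve $z_a$. We have

$$\operatorname{tr}\{A(\widehat R_\nu-R-\Xi_\nu)\}=\sum_{a\ne b}A_{ab}\{2\langle z_a,e_b\rangle+\langle e_a,e_b\rangle\}+\sum_a(AR)_{aa}(|z_a|^2-1).$$

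The terms that involve column $a$ add up to

$$2\langle e_a,ZA_a\rangle+(AR)_{aa}(|z_a|^2-1)+2\langle z_a,y_a\rangle+2\langle e_a,y_a\rangle .$$

As in [16], regress on $z_a$ and use $|z_a+e_a|=1$. We have $ZA_a=(AR)_{aa}z_a+g_a$, where $g_a$ is centred Gaussian, independent of $z_a$, with covariance at most $L|A_a|^2I/\nu$. The sum becomes

$$-(AR)_{aa}|e_a|^2+2\langle e_a,g_a\rangle+2\langle z_a,y_a\rangle+2\langle e_a,y_a\rangle .$$

The first two terms have second moments $\lesssim\varepsilon_\nu^2|A_a|^2$.

By Schur's theorem, the entrywise powers of $R$ of order $l\ge1$ have operator norm at most $L$. Mehler's formula therefore gives $\mathbb E|y_a|^2\lesssim\varepsilon_\nu|A_a|^2$. Given the other columns, $z_a$ has covariance at most $I/\nu$. So the third term has expected conditional variance $\lesssim\varepsilon_\nu|A_a|^2/\nu$.

For the fourth term, split according to the event in (8), and use $|y_a|\le\|E\|_F|A_a|$ on that event. This gives

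$$\mathbb E|e_a|^2|y_a|^2\lesssim\{\varepsilon_\nu\ln(q\nu)/\nu+q(q\nu)^{-2}\}|A_a|^2 .$$

Summing over $a$ and applying Lemma 3 proves (b).

(c) This follows from Theorem 3.1 of [8]; here is a short proof for our range. The function $ee^{\mathsf T}$ is even, so Mehler's formula gives

$$\mathbb E\langle e_a,e_b\rangle^2\le\|\mathbb Ee_ae_a^{\mathsf T}\|_F^2+R_{ab}^2\,\mathbb E|e_a|^4 .$$

The matrix $\mathbb Ee_ae_a^{\mathsf T}$ is permutation invariant. Since the scores sum to zero, its eigenvalue along $\mathbf 1$ is $1/\nu$. Its other eigenvalues are equal, and hence $\lesssim\varepsilon_\nu/\nu$. Therefore

$$\mathbb E\|E\|^4\le\mathbb E\|E^{\mathsf T}E\|_F^2\lesssim q^2/\nu^2+q\varepsilon_\nu^2\to0.$$

Finally, $\|\widehat R_\nu-S\|\le2\|Z\|\|E\|+\|E\|^2$, and $\|S-R\|=O_p(\sqrt{q/\nu})$. ∎

By (a), $|\beta_\nu(z)-z|\lesssim\varepsilon_\nu|z|$ on the closed unit disc. With (b) and (7), this gives, for $q\le n$,

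$$\|\mathbb E\widehat R_n-R\|_F\lesssim\sqrt q\,\varepsilon_n,\qquad\mathbb E\|\widehat R_n-R-\Xi_n\|_F^2\lesssim q^2\varepsilon_n^2,\qquad\mathbb E\|\widehat R_n-R\|_F^2\lesssim q^2/n.\tag{9}$$

From now on, $m$ and $\nu$ are as in Section 3.2. Let $B=\beta_\nu[R]=\mathbb EY_t$, and let $\bar Y$ be the mean of all $2m$ group matrices. Let $\Delta$ have zero diagonal and off-diagonal entries $(\bar Y_{ab}-B_{ab})/\beta_\nu'(R_{ab})$.

Off the diagonal $|R_{ab}|\le1-1/L$, so $\beta_\nu'(R_{ab})=1+O(\varepsilon_\nu)$. The groups are independent, and $\Xi_{2m\nu}$ is the mean of their matrices $\Xi_\nu$. Lemma 4(b) and (7) thus give, for $q\le n$ and uniformly in $A$,

$$\operatorname{Var}\operatorname{tr}(AY_t)\lesssim\|A\|_F^2/\nu,\qquad\mathbb E\big[\operatorname{tr}\{A(\Delta-\Xi_{2m\nu})\}\big]^2=o(\|A\|_F^2/n).\tag{10}$$

**Lemma 5.** *Let $F$ be regular at $R$, possibly complex-valued. There are $\eta,c_1,n_0>0$, depending only on $L,\rho,M$, with the following property. Let $\mathcal E$ be the event that both pilots are within $\eta$ of $R$ in operator norm. If $n\ge n_0$ and $q\le c_1n$, then*

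$$\mathbb E\big[\,|\mathcal U[F]-F(R)-\operatorname{tr}\{\nabla F(R)\Delta\}|\,\mathbf 1_{\mathcal E}\big]\lesssim q/n .$$

*Proof.* We work on the affine space of symmetric matrices with unit diagonal. Gradients on this space have zero diagonal.

*Step 1: regularity of $G$.* By Rouché's theorem, for large $\nu$ the inverse $\psi=\beta_\nu^{-1}$ extends holomorphically to $|w|<1-1/(4L)$, with $|\psi(w)-w|\lesssim\varepsilon_\nu$. Let $\vartheta(w)$ be any of

$$\psi(w)/w-1,\qquad\psi'(w)-1,\qquad\beta_\nu(w)/w-1.$$

By Cauchy's estimates, $\vartheta$ and $\vartheta'$ are $O(\varepsilon_\nu)$ on the disc $|w|\le1-1/(2L)$.

Let $\|A-R\|<\rho'=\min\{\rho/2,1/(2L)\}$, so that the off-diagonal entries of $A$ lie in this disc. For symmetric $H$, the zero-diagonal matrix with entries $\vartheta(A_{ab})H_{ab}$ has operator norm at most

$$2|\vartheta(0)|\,\|H\|+C\varepsilon_\nu\max_a\sum_b|A_{ab}||H_{ab}|\lesssim\varepsilon_\nu\|H\| .$$

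Hence $\|\psi[A]-A\|\lesssim\varepsilon_\nu$ and $\|B-R\|\lesssim\varepsilon_\nu$. So $G$ is holomorphic on $\|A-R\|<\rho'$. Its gradient has entries $\psi'(A_{ab})\nabla F(\psi[A])_{ab}$, and the same bound gives $\|\nabla G\|\lesssim1$.

*Step 2: reduction to a polynomial.* Take $\eta=\rho'/40$, and $n$ so large that $\|B-R\|\le\eta$. Condition on a pilot $P$ with $\|P-R\|\le\eta$. The homogeneous Taylor terms $G_l$, $l\ge1$, of $G$ at $P$ satisfy

$$\|\nabla G_l(H)\|\lesssim(2\|H\|/\rho')^{l-1},\qquad|G_l(H)|\le q\|H\|\,\|\nabla G_l(H)\|,$$

by Cauchy's estimate and Euler's identity. Let $Q$ be the Taylor polynomial of degree $m$. On the ball $\|A-B\|\le\eta$ we have $2\|A-P\|/\rho'\le1/4$. Since $4^{-m}\le1/n$, it follows that on this ball

$$|Q-G|\lesssim q/n,\qquad\|\nabla Q-\nabla G\|\lesssim1/n.\tag{11}$$

Write $Q(B+H)=\sum_{l\le m}Q_l[H,\dots,H]$, with symmetric $l$-linear forms $Q_l$. The statistic (2) is symmetric in $Y_1,\dots,Y_m$, affine in each of them, and equal to $Q(Y)$ when all $Y_t=Y$. By polarization, these properties determine it. It therefore equals

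$$\sum_{l=0}^m\binom ml^{-1}\sum_{|J|=l}Q_l[Y_t-B:t\in J].\tag{12}$$

*Step 3: the terms of order $l\ge2$.* Let $W$ be a standard Gaussian vector in the Euclidean space of zero-diagonal symmetric matrices. It satisfies the standard bound $\mathbb E\|W\|^{2s}\le\{C(q+s)\}^s$. Put $p_l(H)=Q_l[H,\dots,H]$. By (11) and Cauchy's estimate, $\|\nabla p_l(H)\|\le C^l\|H\|^{l-1}$.

The component of $p_l(W)$ in the $l$th chaos has variance $l!\,\|Q_l\|_{\rm HS}^2$, where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm of a tensor. The Gaussian Poincaré inequality now gives

$$l!\,\|Q_l\|_{\rm HS}^2\le\operatorname{Var}p_l(W)\le q\,\mathbb E\|\nabla p_l(W)\|^2\le C^lq(q+l)^{l-1}.$$

By (10), the covariance operator of $Y_t$ has norm at most $C/\nu$. By independence, $\mathbb E|Q_l[Y_t-B:t\in J]|^2\le(C/\nu)^l\|Q_l\|_{\rm HS}^2$, and terms with different $J$ are orthogonal. Also $\binom ml^{-1}\le l!\,(e/m)^l$. So the terms with $l\ge2$ in (12) have total second moment at most

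$$\sum_{l=2}^m\Big(\frac Cn\Big)^ll!\,\|Q_l\|_{\rm HS}^2\lesssim\frac qn\sum_{l=2}^m\Big\{\frac{C(q+l)}n\Big\}^{l-1}\lesssim\frac{q^2}{n^2},$$

provided that $C(q+m)/n\le1/2$.

*Step 4: the terms of order $l\le1$.* By (10) and (11), replacing $Q$ by $G$ in these two terms costs $O(q/n)$ in mean. Averaged over the two halves, they then equal

$$G(B)+\operatorname{tr}\{\nabla G(B)(\bar Y-B)\}=F(R)+\operatorname{tr}\{\nabla F(R)\Delta\}.\qquad∎$$

## Appendix C. Proofs of the results of Section 3

The three limit theorems share their last step.

**Lemma 6.** *Let $n'/n\to1$, and let $\Omega$ be a random matrix such that $\operatorname{tr}\{A(\Omega-\Xi_{n'})\}=o_p(\|A\|_F/\sqrt n)$ for every deterministic sequence $A$. Suppose that*

$$\widehat{\mathsf N}=\mathsf N+\operatorname{tr}(\nabla\mathsf N\,\Omega)+o_p(\delta/\sqrt n),\qquad\widehat{\mathsf C}=\mathsf C+\operatorname{tr}(\dot{\mathsf C}\,\Omega)+o_p(\delta/\sqrt n).$$

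*Then $\widehat{\mathsf N}/\widehat{\mathsf C}$ satisfies (1).*

*Proof.* By Lemma 1 and (7), $\widehat{\mathsf C}/\mathsf C\xrightarrow{p}1$ and

$$\widehat{\mathsf N}-\mathcal D_r\widehat{\mathsf C}=\operatorname{tr}(\Gamma\Xi_{n'})+o_p(\mathsf C\zeta_r/\sqrt n).$$

The variable $\operatorname{tr}(\Gamma\Xi_{n'})$ is the mean of $n'$ independent copies of a centred Gaussian quadratic form with variance $\mathsf C^2\zeta_r^2$. Such a form has kurtosis at most $15$, so Lyapunov's theorem applies. ∎

### C.1. Proof of Theorem 1

(a) Since $\delta^2\le Lq$, we have $q^3=o(n)$. By Lemma 4(b) and (9), the matrix $\Omega=\widehat R_n-R$ meets the first assumption of Lemma 6. By Lemma 4(c), the expansions (5) apply to $\mathsf N$, $\mathsf V$ and $\mathsf T$ with probability tending to one. Their remainders are $O_p(q^2/n)=o_p(\delta/\sqrt n)$.

(b) Condition (A) is trivial here, so only necessity remains. On correlation matrices, $\mathsf C=q-\sqrt q$ and $\mathsf N(A)=q-\operatorname{tr}A^{1/2}$. By (6) and Lemma 4(c), there is $c_2>0$ such that, with probability tending to one,

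$$\mathsf N(\widehat R_n)-\mathsf N\ge\operatorname{tr}\{\Gamma(\widehat R_n-R)\}+c_2\|\widehat R_n-R\|_F^2 .$$

The sum of the squared off-diagonal entries of $R^{-1/2}SR^{-1/2}$ has mean $q(q-1)/n$. Its variance is $O(q^3/n^2)$, because entries with disjoint indices are independent. Hence $\|S-R\|_F^2\gtrsim q^2/n$ with probability tending to one. The same holds for $\widehat R_n-R$, since (9) gives $\mathbb E\|\widehat R_n-S\|_F^2\lesssim q^2\varepsilon_n^2+q/n=o(q^2/n)$.

Put $\omega_n=q^2/(\sqrt n\,\delta)$. By Lemmas 1 and 4(b) and by (9), the left side of (1) is, with probability tending to one, at least

$$\xi_n+c_3\omega_n-C\sqrt{q/n}\,\ln n,$$

where $\xi_n\xrightarrow{d}\mathcal N(0,1)$ and $c_3>0$. Since $\omega_n\gtrsim q^{3/2}/\sqrt n$, the last term is $o(1+\omega_n)$, as one sees by separating $q\le\ln^2n$ from $q>\ln^2n$. So (1) forces $\omega_n\to0$. ∎

### C.2. Proof of Theorem 2

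The assumption implies $q=o(n)$ and $q/n=o(\delta/\sqrt n)$. In view of (10) and Lemmas 2, 4(c), 5 and 6, it suffices to show that

$$\widetilde{\mathsf T}=\mathsf T+\operatorname{tr}(\Upsilon\Delta)+O_p(q/n).\tag{13}$$

We work on the event that $\widehat R_n$ and both pilots are within a sufficiently small constant of $R$. Its probability tends to one. On this event, by Weyl's inequality, $\mathcal B_j$ contains the box of radius $1/(4K)$ around $\boldsymbol\lambda_j$ and lies in the box of radius $1/K$.

*Uniformity in the potentials.* Put

$$\operatorname{rem}_i(g)=\mathcal U[A\mapsto\operatorname{tr}g(A_{ii})]-\operatorname{tr}g(R_{ii})-\operatorname{tr}\{g'(R_{ii})\Delta_{ii}\}.$$

This is linear in $g$. Let $g_z(x)=(z-x)^{-1}$, where $z$ runs over the contour at distance $2/K$ from $[1/L,L]$. Cauchy's formula gives

$$\sup_{g\in\mathcal F_K}|\operatorname{rem}_i(g)|\le\frac K{2\pi}\oint|\operatorname{rem}_i(g_z)|\,|dz|.$$

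The functionals $\operatorname{tr}g_z$ are regular at $R_{ii}$, with $\rho=1/K$ and $M=K^2$. Lemma 5 in dimension $d_i$ bounds the mean of the right side, on our event, by $Cd_i/n$. Hence $\sum_i\sup_g|\operatorname{rem}_i(g)|=O_p(q/n)$.

*The dual objective.* Define

$$\xi_{ji}=u_{ji}^{\mathsf T}\Delta_{ii}u_{ji},\qquad v_{ji}=f_i'(\lambda_{ji})-a_{ji},\qquad\gamma(f)=\sum_j\Big\{\Psi_j^f(\boldsymbol\lambda_j)-\min_{\mathcal B_j}\Psi_j^f\Big\}.$$

For every $f$ we have $\sum_i\operatorname{tr}f_i(R_{ii})+\sum_j\Psi_j^f(\boldsymbol\lambda_j)=\mathsf T$. So, uniformly in $f$, the objective in (3) equals

$$\mathsf T+\operatorname{tr}(\Upsilon\Delta)+\sum_{j,i}v_{ji}\xi_{ji}-\gamma(f)+O_p(q/n).$$

For the potentials in (B), all $v_{ji}$ and $\gamma(f)$ vanish. This proves the lower bound in (13).

For an arbitrary $f\in\mathcal F_K^k$, the partial derivatives and the Hessian of $\Psi_j^f$ are uniformly bounded on $\mathcal B_j$, by (4) and Cauchy's estimates. The gradient at $\boldsymbol\lambda_j$ is $-v_j$, where $v_j=(v_{ji})_{i\in I_j}$. For a small constant $s>0$, the point $\boldsymbol\lambda_j+sv_j$ therefore lies in $\mathcal B_j$ and lowers $\Psi_j^f$ by at least $s|v_j|^2/2$. Thus

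$$\sum v_{ji}\xi_{ji}-\gamma(f)\le\sum\Big(v_{ji}\xi_{ji}-\frac s2v_{ji}^2\Big)\le\frac1{2s}\sum\xi_{ji}^2 .$$

By (7) and (10), $\mathbb E\xi_{ji}^2\lesssim1/n$. The right side is therefore $O_p(q/n)$, and (13) follows. ∎

### C.3. Proof of Theorem 3

By Lemma 1, $\delta^2\asymp q$. Also $\|\Upsilon\|_F^2=\sum a_{ji}^2\lesssim d_k$, so $\operatorname{tr}(\Upsilon\Delta)=O_p(n^{-1/2})$. As in the previous proof, it suffices to show that $\check{\mathsf T}-\mathsf T=o_p(\sqrt{q/n})$.

The functions $\phi_j$ are Lipschitz, and $\int\mathcal K=1$. Bounding a fixed number of derivatives of the Fourier transform of $\mathcal K$ gives

$$M_h:=\int(1+\|y\|_F)|\mathcal K(y)|\,dy\le Ch^{-C}e^{1/(2h^2)}=q^{o(1)}.$$

By (9) in dimension $d_i$, $\mathbb E(\check\phi_{ji}-\lambda_{ji}^r)^2\lesssim M_h^2/n$.

To bound the bias, write $(\Xi_n)_{ii}=n^{-1/2}\mathcal L_{R_{ii}}W_n$. Here $W_n=(2n)^{-1/2}\sum_\ell(\xi_\ell\xi_\ell^{\mathsf T}-I)$, with independent $\xi_\ell\sim\mathcal N(0,I_{d_i})$. In fixed dimension, a standardized sum of i.i.d. vectors with finite fourth moments is within $O(n^{-1/2})$ of a standard Gaussian vector in $2$-Wasserstein distance [3]. Let $W$ be such a Gaussian vector in $\mathbb S^{d_i}$. In $\mathbb E\check\phi_{ji}$ we make three replacements:

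1. $\mathcal L_{\widehat R_{ii}}$ by $\mathcal L_{R_{ii}}$, at cost $O(M_h/n)$, because $\|\widehat R_{ii}^{1/2}-R_{ii}^{1/2}\|\le\sqrt L\,\|\widehat R_{ii}-R_{ii}\|$;
2. $\widehat R_{ii}$ by $R_{ii}+(\Xi_n)_{ii}$, at cost $O(M_h\varepsilon_n)$, by (9);
3. $W_n$ by $W$, at cost $O(M_h/n)$.

The result is $\int\phi_j(R_{ii}+n^{-1/2}\mathcal L_{R_{ii}}y)\,\kappa_h(y)\,dy$, where $\kappa_h$ has Fourier transform $\chi(h\omega)$. Since $\int\kappa_h=1$ and $\int\|y\|_F|\kappa_h(y)|\,dy\lesssim h$, this integral is $\lambda_{ji}^r+O(h/\sqrt n)$. The three costs are of smaller order, as $q\le n$. So the bias is $O(h/\sqrt n)$.

Each column of $Z$ enters at most one term of $\sum_i\check\phi_{ji}$. Lemma 3 therefore bounds the variance of this sum by $C|I_j|M_h^2/n$. Now use $|x_+^{1/2}-s^{1/2}|\le|x-s|/\sqrt s$ with $s=\sum_i\lambda_{ji}^r\gtrsim|I_j|$. We obtain

$$\mathbb E|\check{\mathsf T}-\mathsf T|\lesssim(h\sqrt q+M_h)/\sqrt n=o(\sqrt{q/n}).\qquad∎$$

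### C.4. Proof of Proposition 2

In all three cases, $\|\widehat R_n-R\|\xrightarrow{p}0$ and $\|\widehat R_n-R\|_F=O_p(q/\sqrt n)=o_p(\delta)$.

Under (A), Lemmas 1 and 2 show that the plug-in versions of $\mathsf N$ and $\mathsf C$, and hence of $\mathcal D_r$, are consistent in ratio. They also show that $\nabla\mathsf N$ and $\dot{\mathsf C}$ are estimated with Frobenius error $o_p(\delta)$.

The same conclusions hold in the setting of Theorem 3. There $\|\Upsilon\|_F$ and $\|\Upsilon(\widehat R_n)\|_F$ are $O_p(1)=o_p(\delta)$, and $|\mathsf T(\widehat R_n)-\mathsf T|\lesssim\sqrt q\,\|\widehat R_n-R\|_F=o_p(q)$ by (4).

Since $\mathcal D_r\|\dot{\mathsf C}\|_F\lesssim\delta$, we get $\|\Gamma(\widehat R_n)-\Gamma\|_F=o_p(\delta)$. The claim follows from

$$\mathsf C\zeta_r=\sqrt2\,\|R^{1/2}(\Gamma-D_{\Gamma R})R^{1/2}\|_F\asymp\|\Gamma\|_F\asymp\delta.\qquad∎$$

### C.5. Proof of Theorem 4

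We use a mixture of random spikes, as is usual in covariance testing [4]. Take standard normal margins. Since $d_k\le q/2$, the blocks can be divided into two families, each with at least $q/4$ coordinates. For a small constant $\epsilon\in(0,1/2)$, put

$$p=\lfloor q/8\rfloor,\quad b=\min(p,n),\quad J=\lfloor p/b\rfloor,\quad\theta^2=\frac b{6n\sqrt J},\quad\varrho=\epsilon\sqrt{b/n},\quad t=\frac{\sqrt{pb}}n .$$

Then $t/9\le J\theta^2\le t/6$.

Consider correlation matrices that equal the identity within each family and whose cross-correlation matrix is

$$\varrho I_p\oplus\theta u_1v_1^{\mathsf T}\oplus\dots\oplus\theta u_Jv_J^{\mathsf T}\oplus0,\qquad u_s,v_s\in\{\pm b^{-1/2}\}^b.$$

Call these the alternatives, and let $R^*$ be the matrix obtained with $\theta$ replaced by $0$. All of them lie in $\mathcal R_2$, have $R_0=I$, and share the same $\mathsf C$. Since $nt\to\infty$, they all have

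$$\delta^2=2\epsilon^2nt^2\{1+o(1)\}\asymp\epsilon^2\min(q^2/n,q).$$

Under each alternative, $\mathsf N$ exceeds $\mathsf N(R^*)$ by

$$J\big(2-\sqrt{1+\theta}-\sqrt{1-\theta}\big)\ge J\theta^2/4\ge t/36.$$

On the other hand, Lemma 1 gives $\mathsf C\zeta_r/\sqrt n\le C\epsilon t$, with an absolute constant $C$.

Suppose that $\widehat{\mathcal D}$ satisfies (1) along every sequence of these matrices. It then does so uniformly over them. Fix $\epsilon$ small enough; this determines $c_0$. The test that rejects $R^*$ when $\mathsf C\widehat{\mathcal D}>\mathsf N(R^*)+t/72$ then has both error probabilities below $1/4$ for large $n$.

We show that no such test exists. Give the alternatives the uniform prior. For one spike, the likelihood ratios of $(u,v)$ and $(u',v')$ have inner product $(1-x)^{-n}$ under $R^*$, where $x=\theta^2\langle u,u'\rangle\langle v,v'\rangle$. For independent draws from the prior, $x$ is symmetric and $|x|\le1/6$. With $y=\operatorname{artanh}x$,

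$$\tfrac12\{(1-x)^{-n}+(1+x)^{-n}\}=\cosh^n(y)\cosh(ny)\le\cosh(2ny)\le\cosh(3nx).$$

The even moments of $\langle u,u'\rangle$ and $\langle v,v'\rangle$ are at most those of $\mathcal N(0,1/b)$. Therefore

$$\mathbb E\cosh(3nx)\le(1-9n^2\theta^4/b^2)^{-1/2}=\{1-1/(4J)\}^{-1/2}.$$

The $J$ spikes are independent. So the $\chi^2$-divergence of the mixture from the law under $R^*$ is at most $(3/4)^{-1/2}-1<0.16$, and the total variation distance is at most $0.2$. The two error probabilities of any test thus add up to at least $0.8$, a contradiction. The argument applies unchanged along any subsequence. ∎
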